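# Morozov's principle with exact constraints on noisy data, applied to data assimilation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Morozov's principle for a linear ill-posed problem $Au=g$ when an orthogonal projection $Pg^\delta$ of the noisy data has to be reproduced exactly. Bourgeois and Dardé proved convergence when $P$ is compact, its range lies in the closure of the range of $A$, and $Pg^\delta$ is free of noise. We remove these three assumptions and obtain a necessary and sufficient condition. The worst-case error is governed by a noise amplification constant, for which we give an exact formula. When the discrepancy level equals the noise level, the method converges if and only if the range of $P$ lies in the real interpolation space of indices $(1/2,\infty)$ between the data space and the range of $A$. Otherwise the worst-case error is infinite at every noise level. We deduce sharp Sobolev thresholds for the constraints in three data assimilation problems, and a geometric criterion for imposing local mean values in the plane.

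# 1 Introduction

Suppose that a harmonic function in a domain $\Omega$ is to be recovered from a noisy measurement in $\omega\Subset\Omega$, and that the reconstruction must reproduce exactly some features of the measurement, such as local mean values. We ask which features can be imposed without destroying convergence as the noise vanishes. In abstract terms, $A:V\to H$ is a bounded injective operator between Hilbert spaces, $P$ is an orthogonal projector in $H$, the data satisfy $\|g^\delta-Au\|\le\delta$, and the reconstruction is

$$u^\delta=\operatorname{argmin}\{\|v\|:\ \|Av-g^\delta\|\le\tau\delta,\ \ PAv=Pg^\delta\},\qquad \tau\ge1. \tag{1}$$

For $P=0$ this is Tikhonov regularization with Morozov's choice of the parameter [8]. Its computation by duality is studied in [3] and in [2], where the range of $A$ need not be dense. Exact constraints were added to dual functionals in control theory [15, 9], and then in inverse problems [5]. The solvability of such constrained equations is the subject of the recent paper [11].

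The closest work is that of Bourgeois and Dardé [4], in which $\tau=1$. They assume that $P$ is *admissible*, meaning that it is compact and that $\operatorname{Range}P\subset\overline{\operatorname{Range}A}$. They compute $u^\delta$ by duality, and identify it with a Tikhonov solution when $P=0$. They prove that $u^\delta\to u$ under the further assumption $Pg^\delta=PAu$ [4, Theorems 2.1–2.5]. Their experiments go beyond this theory: they impose the mean value of the *noisy* measurement, and one of their projectors is not admissible. To our knowledge, no earlier work determines when constraints taken from noisy data preserve convergence.

We have three objectives. The first is to extend the existence and uniqueness of the Morozov parameter, and the duality method, to an arbitrary projector. This part uses standard tools.

The second and main objective is to decide when (1) converges. We show that the worst-case error lies between $\kappa\delta$ and $\kappa\delta+o(1)$ for every $u$, where

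$$\kappa^2=\sup_{\varepsilon>0}\frac{m(\varepsilon)}{\varepsilon}\Big(\frac1{1-m(\varepsilon)}-\tau^2\Big)_+,\qquad m(\varepsilon)=\|\varepsilon P(\varepsilon+AA^*)^{-1}P\|.$$

For $\tau=1$, convergence therefore holds if and only if $\operatorname{Range}P\subset(H,\operatorname{Range}A)_{1/2,\infty}$ (Theorem 2.5). Thus compactness is not necessary, and admissibility is not sufficient once the constraints are noisy.

The third objective is to make the criterion explicit for the three problems of [4], where the noise affects only the measurement. We justify the non-admissible projector tested there. We also find natural admissible constraints for which the method diverges, such as the mean value over a subarc in the Cauchy problem. All statements concern the continuous problem and the worst case over the noise.

Section 2 contains the abstract results. Section 3 specializes them to data assimilation, and section 4 treats the three examples. An appendix proves the approximation result used in the plane.

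# 2 Morozov's principle with an arbitrary projector

All Hilbert spaces are real, $A:V\to H$ is bounded and injective, and $P$ is any orthogonal projector in $H$. For $g\in H$ and $\rho>0$, consider the closed convex set

$$K(g,\rho)=\{v\in V:\ \|Av-g\|\le\rho,\ PAv=Pg\},$$

and let $S(g,\rho)$ be its element of least norm. If $K(g,\rho)$ is empty, any norm involving $S(g,\rho)$ is taken to be $+\infty$.

## 2.1 The constrained Tikhonov regularization

Assume that $Pg\in\operatorname{Range}(PA)$, and set $V_0=\operatorname{Ker}(PA)$. For $\varepsilon>0$, let $u_\varepsilon$ minimize $\|Av-g\|^2+\varepsilon\|v\|^2$ subject to $PAv=Pg$. It is characterized by

$$PAu_\varepsilon=Pg,\qquad (Au_\varepsilon-g,Av)+\varepsilon(u_\varepsilon,v)=0\quad\forall v\in V_0. \tag{2}$$

Let $u_\infty$ be the unique solution of $PAv=Pg$ orthogonal to $V_0$, and put

$$\rho_-(g)=\inf\{\|Av-g\|:PAv=Pg\},\qquad \rho_+(g)=\|Au_\infty-g\|.$$

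**Theorem 2.1.** *The equation $\|Au_\varepsilon-g\|=\rho$ has exactly one solution $\varepsilon>0$ if and only if*

$$\rho_-(g)<\rho<\rho_+(g). \tag{3}$$

*In that case the iteration $\varepsilon_{n+1}=\rho\,\varepsilon_n/\|Au_{\varepsilon_n}-g\|$ converges monotonically to this solution from any $\varepsilon_0>0$.*

*Proof.* Let $A_0=A|_{V_0}$ and $g_0=g-Au_\infty$. By (2), $u_\varepsilon-u_\infty$ is the ordinary Tikhonov solution for $A_0$ and $g_0$. If $\nu$ is the spectral measure of $A_0A_0^*$ associated with $g_0$, then

$$E(\varepsilon)^2:=\|Au_\varepsilon-g\|^2=\int\frac{\varepsilon^2}{(\varepsilon+t)^2}\,d\nu(t).$$

So $E$ is continuous, and either constant or strictly increasing. Its limits at $0$ and $\infty$ are $\operatorname{dist}(g_0,\operatorname{Range}A_0)=\rho_-$ and $\|g_0\|=\rho_+$. This proves the equivalence.

The map $\varepsilon\mapsto\rho\varepsilon/E(\varepsilon)$ is continuous and increasing. It lies above the diagonal to the left of the root and below it to the right, which gives the convergence of the iteration. □

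**Remark 2.1.** For $P=0$, condition (3) is that of [2, Theorem 7] and [4, Theorem 2.1]. The iteration is then, up to normalization, the scheme of [4, section 5.2], whose convergence is quoted there only for operators with dense range.

## 2.2 Duality

As in [4], the Fenchel dual functional [7] is

$$G(q)=\tfrac12\|A^*q\|^2+\rho\|(I-P)q\|-(g,q),\qquad q\in H.$$

**Lemma 2.1.** *For $g\in H$ and $k\ge0$, the following are equivalent:*

*(a) $\|S(g,\rho)\|\le k$;*

*(b) $(g,q)\le k\|A^*q\|+\rho\|(I-P)q\|$ for all $q\in H$;*

*(c) $G\ge-k^2/2$ on $H$.*

*Proof.* Statement (a) says that $g$ belongs to $\{Av+e:\|v\|\le k,\ Pe=0,\ \|e\|\le\rho\}$. This set is convex and weakly compact, and its support function is the right-hand side of (b). Hence (a) and (b) are equivalent.

Replacing $q$ by $tq$, we can write (c) as

$$(g,q)-\rho\|(I-P)q\|\le \frac t2\|A^*q\|^2+\frac{k^2}{2t}\qquad\forall q\in H,\ t>0.$$

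The infimum of the right-hand side over $t$ is $k\|A^*q\|$. □

**Theorem 2.2.** *Let $g\in H$ and $S=S(g,\rho)$.*

*(i) We have $\inf G=-\frac12\|S\|^2$. If this is finite, then $\|A^*q-S\|^2\le2(G(q)-\inf G)$ for all $q$. In particular $A^*q_n\to S$ for every minimizing sequence $(q_n)$.*

*(ii) $G$ is coercive if and only if $\operatorname{Range}(PA)=\operatorname{Range}P$ and $\rho_-(g)<\rho$.*

*(iii) If (3) holds and $p$ minimizes $G$, then $(I-P)p\neq0$. The parameter of Theorem 2.1 is $\varepsilon=\rho/\|(I-P)p\|$, and $S=A^*p=u_\varepsilon$.*

*Proof.* For $v\in K(g,\rho)$ and $e=g-Av$, we have

$$G(q)=\tfrac12\|A^*q-v\|^2-\tfrac12\|v\|^2+\big[\rho\|(I-P)q\|-(e,(I-P)q)\big], \tag{4}$$

and the bracket is at least $(\rho-\|e\|)\|(I-P)q\|\ge0$. Lemma 2.1 and (4) with $v=S$ give (i).

Assume the two conditions in (ii). The first one yields $\|Pq\|\le c\|A^*Pq\|$, hence $\|q\|\le c'(\|A^*q\|+\|(I-P)q\|)$. The second one lets us take $\|e\|<\rho$ in (4). So $G$ is coercive.

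Conversely, let $G$ be coercive. It is convex and $G(0)=0$, so for some $R>0$ we have $G(q)\ge\|q\|/R$ whenever $\|q\|\ge R$. For $\|h\|\le1/R$ the functional $G-(h,\cdot)$ is then bounded below, and $K(g+h,\rho)\ne\emptyset$ by (i). This forces $\operatorname{Range}(PA)=\operatorname{Range}P$. Taking $h=tg$ with $t>0$ small gives $(1+t)\rho_-(g)\le\rho$.

In (iii), we have $S=A^*p$ by (i). If $(I-P)p=0$, then $S=A^*Pp$ is orthogonal to $V_0$, so $S=u_\infty$, which contradicts $\rho<\rho_+$. The bracket in (4) vanishes for $v=S$ and $q=p$, whence

$$g-AS=\varepsilon(I-P)p,\qquad \varepsilon:=\rho/\|(I-P)p\|.$$

For $v\in V_0$ we get $(g-AS,Av)=\varepsilon(p,Av)=\varepsilon(S,v)$. Thus $S$ solves (2), and $\|AS-g\|=\rho$. □

## 2.3 A necessary and sufficient condition for convergence

Fix $\tau\ge1$. We let the noise range over $\operatorname{Range}\Pi$, where $\Pi\neq0$ is an orthogonal projector commuting with $P$. Arbitrary noise corresponds to $\Pi=I$. The worst-case error of (1) and the amplification constant are

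$$\mathcal E(u,\delta)=\sup\{\|S(Au+r,\tau\delta)-u\|:\ r\in\operatorname{Range}\Pi,\ \|r\|\le\delta\},$$

$$\kappa=\sup\{\|S(r,\tau)\|:\ r\in\operatorname{Range}\Pi,\ \|r\|\le1\}\in[0,+\infty].$$

**Theorem 2.3.** *For all $u\in V$ and $\delta>0$,*

$$\kappa\delta\le\mathcal E(u,\delta)\le\kappa\delta+\inf_{p\in H}\Big(\|u-A^*p\|+\sqrt{2\tau\delta\|(I-P)p\|}\Big). \tag{5}$$

*The infimum tends to $0$ with $\tau\delta$, uniformly in $P$. The lower bound still holds if the noise is restricted to $\|r\|=\delta$.*

*Proof.* Put $\rho=\tau\delta$. Since $K(Au+r,\rho)=u+K(r,\rho)$, we have

$$\|S(Au+r,\rho)-u\|\ge\|S(r,\rho)\|=\delta\|S(r/\delta,\tau)\|.$$

This gives the lower bound. For $0\le t\le1$ we have $tK(r,\tau)\subset K(tr,\tau)$, so $\kappa$ is also the supremum over $\|r\|=1$.

Now let $\kappa<\infty$, fix $r$, and set $w=S(r,\rho)$, so that $\|w\|\le\kappa\delta$. The set $K'=K(Au+r,\rho)-w$ contains $u$. Let $x$ be its element of least norm, and let $y=S(Au+r,\rho)$. Adding the optimality conditions $(x,y-w-x)\ge0$ and $(y,x+w-y)\ge0$ gives $\|y-x\|^2\le(y-x,w)$. Hence $\|y-x\|\le\kappa\delta$.

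Since $u,x\in K'$, the vector $z=u-x$ satisfies $PAz=0$, $\|Az\|\le2\rho$ and $(x,z)\ge0$. For every $p\in H$,

$$\|z\|^2\le(u,z)\le\|u-A^*p\|\,\|z\|+2\rho\|(I-P)p\|.$$

Solving this inequality for $\|z\|$ proves (5). Finally, $\operatorname{Range}A^*$ is dense because $A$ is injective, and $\|(I-P)p\|\le\|p\|$. So the infimum tends to $0$ uniformly in $P$. □

**Remark 2.2.** The assumption $Pg^\delta=PAu$ of [4, Theorem 2.4] is the case $\Pi=I-P$, in which $\kappa=0$. If $P$ and $\tau$ depend on $\delta$ and $\tau\delta\to0$, then (5) shows that convergence is equivalent to $\kappa\delta\to0$.

We now compute $\kappa$. The first step writes a sum of two ellipsoids as an intersection of ellipsoids. This device is classical in ellipsoidal calculus [10], and a related one is used in optimal recovery [12].

**Lemma 2.2.** *Let $k>0$ and $c(s)=(1-s)^{-1}-\tau^2$. Then $\kappa\le k$ if and only if, for all $s\in(1-\tau^{-2},1)$ and $\phi\in\operatorname{Range}(P\Pi)$, there is $v\in V$ with $P(I-\Pi)Av=0$ and*

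$$\|(I-\Pi)Av\|^2+\frac1s\|\Pi Av-\phi\|^2+\frac{c(s)}{k^2}\|v\|^2\le\|\phi\|^2. \tag{6}$$

*Proof.* By Lemma 2.1, $\kappa\le k$ means that $\|\Pi q\|\le k\|A^*q\|+\tau\|(I-P)q\|$ for all $q$. For $a,b\ge0$ we have $(a+b)^2=\inf_{0<t<1}\big(a^2/t+b^2/(1-t)\big)$. The condition is therefore equivalent to

$$\|\Pi q\|^2\le\frac{k^2}t\|A^*q\|^2+\frac{\tau^2}{1-t}\|(I-P)q\|^2\qquad\forall q\in H,\ t\in(0,1).$$

Define $s$ by $1-t=\tau^2(1-s)$, so that $c(s)=t/(1-s)$. Multiply the inequality by $1-s$ and use

$$\|(I-P)q\|^2=\|\Pi q\|^2-\|P\Pi q\|^2+\|(I-P)(I-\Pi)q\|^2.$$

It becomes

$$\|P\Pi q\|^2\le\frac{k^2}{c(s)}\|A^*q\|^2+s\|\Pi q\|^2+\|(I-P)(I-\Pi)q\|^2=\|\mathcal T^*q\|^2,$$

where $\mathcal T(x,y,z)=k\,c(s)^{-1/2}Ax+\sqrt s\,y+z$ is defined on $V\times\operatorname{Range}\Pi\times\operatorname{Range}((I-P)(I-\Pi))$.

Comparing support functions again, this holds for all $q$ if and only if each $\phi\in\operatorname{Range}(P\Pi)$ equals $\mathcal T(x,y,z)$ for some $(x,y,z)$ with $\|x\|^2+\|y\|^2+\|z\|^2\le\|\phi\|^2$ (this is Douglas' lemma [6]). Put $v=k\,c(s)^{-1/2}x$. The equation $\mathcal T(x,y,z)=\phi$ means that

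$$\sqrt s\,y=\phi-\Pi Av,\qquad z=-(I-\Pi)Av,\qquad P(I-\Pi)Av=0,$$

and the norm bound is then (6). □

In the rest of this section, $\Pi=I$. For $\phi\in H$ and $\varepsilon>0$, set

$$J_\varepsilon(\phi)=\min_{v\in V}\big(\|Av-\phi\|^2+\varepsilon\|v\|^2\big)=\varepsilon\big((\varepsilon+AA^*)^{-1}\phi,\phi\big),$$

$$m(\varepsilon)=\sup\{J_\varepsilon(\phi):\phi\in\operatorname{Range}P,\ \|\phi\|\le1\}\in[0,1].$$

The function $m$ is non-decreasing. We write $m_0=m(0^+)$ and $\tau_*=(1-m_0)^{-1/2}\in[1,+\infty]$.

**Theorem 2.4.** *For every orthogonal projector $P$ and every $\tau\ge1$,*

$$\kappa^2=\sup_{\varepsilon>0}\frac{m(\varepsilon)}{\varepsilon}\Big(\frac1{1-m(\varepsilon)}-\tau^2\Big)_+. \tag{7}$$

*Consequently:*

*(i) $\kappa=\infty$ if $\tau<\tau_*$, and $\kappa<\infty$ if $\tau>\tau_*$.*

*(ii) If $\tau=\tau_*>1$, then $\kappa<\infty$ if and only if $m(\varepsilon)-m_0=O(\varepsilon)$ as $\varepsilon\to0$.*

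*(iii) If $\tau=\tau_*=1$, then $\kappa<\infty$ if and only if $m(\varepsilon)=O(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

*Moreover, $\tau_*<\infty$ if and only if $\operatorname{Range}(PA)=\operatorname{Range}P$. If $P$ has finite rank, then $\tau_*=1/\cos\theta$, where $\sin\theta=\|P_\perp P\|$ and $P_\perp$ is the orthogonal projector on $(\operatorname{Range}A)^\perp$.*

*Proof.* Let $\psi(s)=s\,c(s)_+$ on $[0,1)$, and $\psi(1)=+\infty$. This function vanishes on $[0,1-\tau^{-2}]$ and is an increasing bijection from $(1-\tau^{-2},1)$ onto $(0,\infty)$.

Multiplying (6) by $s$, we see that $\kappa\le k$ if and only if $m(\psi(s)/k^2)\le s$ for all $s\in(1-\tau^{-2},1)$. With $\varepsilon=\psi(s)/k^2$, this says that $\psi(m(\varepsilon))\le k^2\varepsilon$ for all $\varepsilon>0$. This proves (7).

The other statements are trivial for $P=0$. Otherwise, let $\gamma$ be the infimum of $\|A^*\phi\|$ over the unit vectors of $\operatorname{Range}P$. Then $\gamma>0$ exactly when $PA$ maps onto $\operatorname{Range}P$. For such unit vectors $1-J_\varepsilon(\phi)=(AA^*(\varepsilon+AA^*)^{-1}\phi,\phi)$, so

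$$\frac{\gamma^2}{\varepsilon+\|A\|^2}\le1-m(\varepsilon)\le\frac{\gamma^2}\varepsilon.$$

If $\gamma=0$, then $m\equiv1$ and $\kappa=\tau_*=\infty$. If $\gamma>0$, then $m_0<1$ and $\psi(m(\varepsilon))/\varepsilon$ is bounded on every interval $[\varepsilon_0,\infty)$ with $\varepsilon_0>0$. Only small $\varepsilon$ then matter.

For $\tau<\tau_*$ we have $\psi(m(\varepsilon))\ge\psi(m_0)>0$. For $\tau>\tau_*$ we have $\psi(m(\varepsilon))=0$ near $0$. For $\tau=\tau_*$ we have

$$\psi(m)=\frac{m\,(m-m_0)}{(1-m)(1-m_0)}.$$

These three facts give (i)–(iii). Finally, $\varepsilon(\varepsilon+AA^*)^{-1}\to P_\perp$ strongly as $\varepsilon\to0$, so $m_0=\|P_\perp P\|^2$ when $P$ has finite rank. □

We come to the case $\tau=1$ considered in [4]. Define

$$H_{1/2}=\Big\{\phi\in H:\ \sup_{\varepsilon>0}\varepsilon^{-1/2}J_\varepsilon(\phi)<\infty\Big\}.$$

This is the real interpolation space $(H,\operatorname{Range}A)_{1/2,\infty}$ of [1], when $\operatorname{Range}A$ carries the norm $Av\mapsto\|v\|$.

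**Theorem 2.5.** *Let $\tau=1$ and $\Pi=I$. For any orthogonal projector $P$, the following are equivalent:*

*(a) $\operatorname{Range}P\subset H_{1/2}$;*

*(b) $\kappa<\infty$;*

*(c) $\mathcal E(u,\delta)\to0$ as $\delta\to0$, for every $u\in V$;*

*(d) $\mathcal E(u,\delta)<\infty$ for some $u\in V$ and some $\delta>0$.*

*Proof.* Statements (b), (c) and (d) are equivalent by Theorem 2.3. By Theorem 2.4, (b) is equivalent to $m(\varepsilon)=O(\sqrt\varepsilon)$, which implies (a).

Conversely, (a) says that the continuous seminorms $\varepsilon^{-1/4}J_\varepsilon^{1/2}$ are pointwise bounded on the Hilbert space $\operatorname{Range}P$. By the Banach–Steinhaus theorem they are uniformly bounded, so $m(\varepsilon)=O(\sqrt\varepsilon)$. □

**Remark 2.3.** We have $\operatorname{Range}A\subset H_{1/2}\subset\overline{\operatorname{Range}A}$. If the range of $A$ is not closed, then $H_{1/2}$ is meagre in $\overline{\operatorname{Range}A}$. Indeed, for $\phi\in H_{1/2}$ we have $|(\phi,q)|\le c_\phi(\varepsilon^{1/4}\|q\|+\varepsilon^{-1/4}\|A^*q\|)$ for all $\varepsilon$, hence $|(\phi,q)|\le2c_\phi(\|q\|\|A^*q\|)^{1/2}$. There are unit vectors $q_n\in\overline{\operatorname{Range}A}$ with $A^*q_n\to0$, and it suffices to apply the Banach–Steinhaus theorem to $q_n/\|A^*q_n\|^{1/2}$.

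So the method diverges for a generic admissible projector of rank one. It does so on data satisfying the other assumptions of [4, Theorem 2.4], namely $\|g^\delta-Au\|=\delta$ and $\|P_\perp g^\delta\|<\delta<\|g^\delta\|$. To see this, take $\|r\|=\delta<\|Au\|/2$. These inequalities can then fail only if $r\perp\operatorname{Range}A$, and in that case $S(r,\delta)=0$.

**Remark 2.4.** For an admissible projector $\tau_*=1$, so any fixed $\tau>1$ restores convergence. The constant may however be large. Suppose that $m(\varepsilon)\ge c\varepsilon^a$ near $0$, with $0<a<1/2$. Choosing $c\varepsilon^a=2(\tau^2-1)$ in (7) gives $\kappa\ge c'(\tau-1)^{1-1/(2a)}$ as $\tau\to1$.

# 3 An abstract framework for data assimilation problems

We use the setting of [4, section 3]. Here $H=M\times O$ and $A=(B,C)$ is injective. The equation $Bu=0$ is the model and $Cu=f$ is the measurement. The projector is $P=(P_M,P_O)$, and from now on $\tau=1$.

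We write $\kappa_O$ for the amplification constant when only the measurement is noisy, that is $\Pi=(0,I)$. We write $\kappa_H$ when $\Pi=I$. By Theorem 2.3, the method converges if the relevant constant is finite, and otherwise its worst-case error is infinite for all $u$ and $\delta$. Lemma 2.2 takes the following form.

**Corollary 3.1.** *For $k>0$, we have $\kappa_O\le k$ if and only if, for all $s\in(0,1)$ and all unit vectors $\phi\in\operatorname{Range}P_O$, there is $v\in V$ with $P_MBv=0$ and*

$$\|Bv\|^2+\frac1s\|Cv-\phi\|^2+\frac{s}{k^2(1-s)}\|v\|^2\le1.$$

*In particular, such a $v$ satisfies*

$$\|Bv\|\le1,\qquad\|Cv-\phi\|\le\sqrt s,\qquad\|v\|\le k/\sqrt s. \tag{8}$$

Let $O_{1/2}\subset O$ be defined like $H_{1/2}$, with $A$ replaced by the restriction of $C$ to $\operatorname{Ker}B$.

**Theorem 3.1.** *(i) If $\operatorname{Range}P_O\subset O_{1/2}$, then $\kappa_O$ is bounded independently of $P_M$. For $P_M=I$, this inclusion is also necessary for $\kappa_O<\infty$.*

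*(ii) If $B$ has closed range and $P_M=0$, then $\kappa_H<\infty$ if and only if $\operatorname{Range}P_O\subset O_{1/2}$.*

*(iii) Let $P_M$ and $P_O$ have finite rank. Assume that each $\phi\in\operatorname{Range}P_O$ can be written $\phi=Cv_0$ with*

$$(Bv_0,\mu)_M=0\qquad\forall\mu\in\big(B(\operatorname{Ker}C)\big)^\perp. \tag{9}$$

*Then $\kappa_O<\infty$.*

*Proof.* (i) For $P_M=I$, the set $K((0,r),1)$ is the one associated with the injective operator $C|_{\operatorname{Ker}B}$, the projector $P_O$ and the data $r$. So Theorem 2.5 applies. Any other choice of $P_M$ enlarges this set and cannot increase $\kappa_O$.

(ii) By Theorem 2.5, we must show that $(0,\phi)\in H_{1/2}$ if and only if $\phi\in O_{1/2}$. The "if" part is clear. For the converse, let $h$ be the orthogonal projection of $v\in V$ on $\operatorname{Ker}B$. Since $B$ has closed range, $\|v-h\|\le c\|Bv\|$. Hence $\|h\|\le\|v\|$ and $\|Ch-\phi\|\le c'\|Av-(0,\phi)\|$, which proves the claim.

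(iii) Condition (9) says that $Bv_0\in\overline{B(\operatorname{Ker}C)}$. So there are $v_n$ with $Cv_n=\phi$ and $Bv_n\to0$. The finite-dimensional space $Y=P_MB(\operatorname{Ker}C)$ contains $P_MB(v_n-v_l)$. Letting $l\to\infty$ shows that it contains $P_MBv_n$.

Let $Z:Y\to\operatorname{Ker}C$ be a linear right inverse of $P_MB$. Then $v_n'=v_n-ZP_MBv_n$ satisfies $Cv_n'=\phi$, $P_MBv_n'=0$ and $Bv_n'\to0$. Applying this to a basis, we obtain a linear map $R:\operatorname{Range}P_O\to V$ with

$$CR=I,\qquad P_MBR=0,\qquad\|BR\|\le1.$$

For $r\in O$, the vector $w=RP_Or$ satisfies $PAw=P(0,r)$ and

$$\|Aw-(0,r)\|^2=\|Bw\|^2+\|(I-P_O)r\|^2\le\|r\|^2.$$

Therefore $\kappa_O\le\|R\|$. □

# 4 Some applications

The spaces and operators below are those of [4, section 4], and $A$ is injective by unique continuation. The necessary conditions will follow from (8) and the next lemma.

**Lemma 4.1.** *Let $\sigma>0$ and $\Phi\in L^2(\mathbb R^n)$. Assume that for every large $N$ we can write $\Phi=e+b+h$ with*

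$$\|e\|_{L^2}\le cN^{-\sigma},\qquad\|b\|_{H^\sigma}\le c,\qquad\|h\|_{H^{3\sigma}}\le cN^\sigma.$$

*Then*

$$\int_{|\xi|\le N}|\xi|^{2\sigma}|\widehat\Phi(\xi)|^2\,d\xi=O(\log\log N)\qquad(N\to\infty). \tag{10}$$

*In particular, $\Phi\in H^{\sigma'}$ for all $\sigma'<\sigma$.*

*Proof.* On the shell $\sqrt N\le|\xi|\le N$ we have $|\xi|^\sigma\le N^\sigma$ and $|\xi|^\sigma\le N^{-\sigma}|\xi|^{3\sigma}$. So the $L^2$ norms of $|\xi|^\sigma\widehat e$, $|\xi|^\sigma\widehat b$ and $|\xi|^\sigma\widehat h$ on this shell are bounded independently of $N$. Summing over the shells with $N=2^{2^j}$ gives both assertions. □

## 4.1 The data assimilation problem for the Laplace equation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\omega\Subset\Omega$ be a non-empty open set of class $C^2$, possibly disconnected, with $\mathbb R^d\setminus\overline\omega$ connected. We take $V=H^1(\Omega)$, $M=H_0^1(\Omega)$ with the gradient norm, $O=L^2(\omega)$, and

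$$(Bv,\mu)_M=\int_\Omega\nabla v\cdot\nabla\mu\,dx,\qquad Cv=v|_\omega.$$

Since $B\mu=\mu$ for $\mu\in M$, the operator $B$ is onto, and $v-Bv$ is harmonic for all $v\in V$. We denote by $X$ Stein's extension operator, which is bounded from $H^j(\omega)$ to $H^j(\mathbb R^d)$ for every integer $j\ge0$ [13, Chapter VI].

Our first result covers both projectors used in the experiments of [4, section 5.2], including the non-admissible one.

**Proposition 4.1.** *Let $P_O$ be the projector on constants, and let $P_M$ be arbitrary. Then $\kappa_O\le(|\Omega|/|\omega|)^{1/2}$. The dual functional with $\rho=\delta$ is coercive whenever the noise $r\in L^2(\omega)$, $\|r\|\le\delta$, has non-zero mean. Here $\omega$ may be any non-empty open subset of $\Omega$.*

*Proof.* Let $w$ be the constant function on $\Omega$ equal to the mean of $r$. Then $PAw=P(0,r)$ and $\|w\|_V\le(|\Omega|/|\omega|)^{1/2}\|r\|$. Moreover $\|Aw-(0,r)\|=\|(I-P_O)r\|\le\|r\|$, which gives the bound on $\kappa_O$.

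If $P_Or\ne0$, the last inequality is strict, so $\rho_-(Au+(0,r))<\delta$. The operator $PA$ maps the functions $\mu+\text{const}$, with $\mu\in\operatorname{Range}P_M$, onto $\operatorname{Range}P$. Theorem 2.2 (ii) then gives coercivity. □

For general constraints, the threshold is one derivative.

**Theorem 4.1.** *(i) If $P$ has finite rank and $\operatorname{Range}P_O$ consists of harmonic functions in $H^1(\omega)$, then $\kappa_O<\infty$.*

*(ii) If $\kappa_O<\infty$ and $\phi\in\operatorname{Range}P_O$, then $X\phi$ satisfies (10) with $\sigma=1$. In particular, $\phi\in H^{\sigma'}(\omega)$ for all $\sigma'<1$.*

*Proof.* (i) We check (9) with $v_0=(X\phi)|_\Omega$. Let $\mu\perp B(\operatorname{Ker}C)$, and extend $\mu$ by zero outside $\Omega$. Testing with functions of $C_0^\infty(\mathbb R^d\setminus\overline\omega)$ shows that $\mu$ is harmonic in the connected set $\mathbb R^d\setminus\overline\omega$. It therefore vanishes there, and $\mu|_\omega\in H_0^1(\omega)$. Thus $(Bv_0,\mu)_M=\int_\omega\nabla\phi\cdot\nabla\mu\,dx=0$.

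(ii) Normalize $\phi$ and take $v$ as in (8) with $s=N^{-2}$. The harmonic function $h=v-Bv$ satisfies $\|h\|_{H^3(\omega)}\le c\|h\|_{H^1(\Omega)}\le c'N$. Lemma 4.1 applies to

$$X\phi=X(\phi-Cv)+X(CBv)+X(Ch).\qquad\square$$

**Remark 4.1.** Let $\omega$ be the unit disk and $\phi=\operatorname{Re}(1-z)^{-a}$, with $0<a<1$. Then $\phi\in H^\sigma(\omega)$ exactly when $\sigma<1-a$. It is the $L^2(\omega)$ limit of its Taylor polynomials, so the projector on $(0,\phi)$ is admissible. Yet $\kappa_O=\infty$ by (ii). Hence $H^1$ cannot be replaced in (i) by any $H^\sigma$ with $\sigma<1$.

When the equation is imposed exactly, or is itself noisy, Theorem 3.1 shows that the relevant space is $O_{1/2}$. We can describe it in the plane. Let $d=2$, let $\Omega$ be simply connected, and let $\omega$ be a union of Jordan domains $\omega_1,\dots,\omega_L$ with analytic boundaries and disjoint closures. Let $U\in C(\overline\Omega)$ be harmonic in $\Omega\setminus\overline\omega$, equal to $1$ on $\overline\omega$ and to $0$ on $\partial\Omega$. Put

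$$D=\{z\in\Omega:\ U(z)>1/2\}.$$

The following lemma is proved in the appendix.

**Lemma 4.2.** *Every element of $O_{1/2}$ extends to a harmonic function in $D$. Conversely, if $f$ is bounded and holomorphic in $D$, then $\operatorname{Re}f|_\omega\in O_{1/2}$.*

**Theorem 4.2.** *Let $P_O$ be the projector on the span of $1_{\omega_1},\dots,1_{\omega_L}$, so that the mean of the measurement on each $\omega_j$ is imposed. The following are equivalent:*

*(a) $\kappa_O<\infty$ for $P=(I,P_O)$;*

*(b) $\kappa_H<\infty$ for $P=(0,P_O)$;*

*(c) the sets $\omega_1,\dots,\omega_L$ lie in pairwise distinct connected components of $D$.*

*Proof.* By Theorem 3.1, each of (a) and (b) says that $1_{\omega_j}\in O_{1/2}$ for all $j$. Under (c), $1_{\omega_j}$ is the restriction of the indicator function of a component of $D$, which is bounded and holomorphic in $D$. If instead $\omega_i$ and $\omega_j$ lie in the same component, with $i\ne j$, then $1_{\omega_j}$ has no harmonic extension to $D$. Lemma 4.2 concludes in both cases. □

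**Remark 4.2.** The projector in (b) is admissible in every geometry, since (9) holds for $1_{\omega_j}$ by the proof of Theorem 4.1. For an explicit example, let $\Omega$ be the unit disk and

$$\varphi(z)=\frac{z^2-a^2}{1-a^2z^2},\qquad\omega=\{z\in\Omega:|\varphi(z)|<t\},\qquad 0<t<a^2<1.$$

Then $\omega$ has two components and $D=\{|\varphi|<\sqrt t\}$. The only critical value of $\varphi$ in $\Omega$ is $-a^2$. So the method with both mean values imposed converges, in either setting, if and only if $t\le a^4$.

## 4.2 The Cauchy problem for the Laplace equation

Let $\Gamma$ and $\tilde\Gamma$ be disjoint non-empty open subsets of $\partial\Omega$ whose closures cover $\partial\Omega$, with $\Gamma$ of class $C^\infty$. We take $V=H^1(\Omega)$, $M=\{\mu\in H^1(\Omega):\mu|_{\tilde\Gamma}=0\}$ with the gradient norm, and $O=L^2(\Gamma)$. The operator $B$ is given by the same formula as before, and $C$ is the trace on $\Gamma$. We write $H^{1/2}(\Gamma)=\operatorname{Range}C$.

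**Theorem 4.3.** *(i) If $P$ has finite rank and $\operatorname{Range}P_O\subset H^{1/2}(\Gamma)$, then $\kappa_O<\infty$.*

*(ii) Let $\kappa_O<\infty$, let $\phi\in\operatorname{Range}P_O$, and let $\chi\in C_0^\infty(\Gamma)$ be supported in a chart. Then $\chi\phi$ satisfies (10) in this chart, with $\sigma=1/2$.*

*Proof.* (i) Let $\mu\perp B(\operatorname{Ker}C)$. Take a ball $\mathcal B$ centered on $\tilde\Gamma$ with $\mathcal B\cap\partial\Omega\subset\tilde\Gamma$. The extension of $\mu$ by zero belongs to $H^1(\Omega\cup\mathcal B)$. Testing with $C_0^\infty(\Omega\cup\mathcal B)$ shows that it is harmonic. Hence $\mu=0$, and (9) holds.

(ii) Normalize $\phi$ and take $v$ as in (8) with $s=1/N$. The function $h=v-Bv\in\operatorname{Ker}B$ is harmonic, with zero Neumann data on $\Gamma$. Local $H^2$ regularity up to $\Gamma$ gives $\|\chi h\|_{H^{3/2}(\Gamma)}\le c\|h\|_{H^1(\Omega)}\le c'\sqrt N$. Lemma 4.1 applies to $\chi\phi=\chi(\phi-Cv)+\chi CBv+\chi Ch$. □

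**Corollary 4.1.** *Let $d=2$, and let $P_O$ be the projector on the indicator function of a closed arc of $\Gamma$ with distinct endpoints. Then $\kappa_O=\infty$ for every $P_M$.*

*Proof.* Localize near one endpoint, so that $\chi\phi$ is smooth except for one jump. Then $|\widehat{\chi\phi}(\xi)|\sim c/|\xi|$ with $c>0$. The integral in (10) with $\sigma=1/2$ grows like $\log N$, and Theorem 4.3 (ii) excludes $\kappa_O<\infty$. □

**Remark 4.3.** Here $A$ has dense range [4, Lemma 4.5], so every projector of finite rank is admissible and $u^\delta$ exists for all data. Nevertheless, imposing the mean of the measurement on one subarc makes $u^\delta$ unbounded over the noises of norm $\delta$. A mean with a smooth weight gives a convergent method.

## 4.3 The data assimilation problem for the heat equation

Let $\omega\Subset\Omega$ be as at the beginning of section 4.1, and set $Q=\Omega\times(0,T)$ and $Q_\omega=\omega\times(0,T)$. We take $V=L^2(0,T;H^1(\Omega))$, $M=H_0^1(Q)$, $O=L^2(Q_\omega)$, and

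$$(Bv,\mu)_M=\int_Q(-v\,\partial_t\mu+\nabla v\cdot\nabla\mu)\,dx\,dt,\qquad Cv=v|_{Q_\omega}.$$

**Theorem 4.4.** *(i) If $P$ has finite rank and $\operatorname{Range}P_O$ consists of solutions of the heat equation in $L^2(0,T;H^1(\omega))$, then $\kappa_O<\infty$.*

*(ii) If $\kappa_O<\infty$, $\phi\in\operatorname{Range}P_O$ and $\zeta\in C_0^\infty(0,T)$, then $X\big(\int_0^T\zeta\phi\,dt\big)$ satisfies (10) with $\sigma=1$.*

*Proof.* (i) Extend $\phi$ to $v_0\in V$ using $X$. Let $\mu\perp B(\operatorname{Ker}C)$, extended by zero. It solves $\partial_t\mu+\Delta\mu=0$ in $(\mathbb R^d\setminus\overline\omega)\times(0,T)$. It is therefore analytic in $x$ there, and so vanishes there. Hence $\mu|_{Q_\omega}\in H_0^1(Q_\omega)$, and $(Bv_0,\mu)_M=0$ because $\phi$ solves the heat equation. This is (9).

(ii) Normalize $\phi$ and take $v$ as in (8) with $s=N^{-2}$. The functions $\bar v=\int\zeta v\,dt$ and $v_1=\int\zeta'v\,dt$ are $O(N)$ in $H^1(\Omega)$. Define $b\in H_0^1(\Omega)$ by

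$$\int_\Omega\nabla b\cdot\nabla\psi\,dx=(Bv,\zeta\psi)_M\qquad\forall\psi\in H_0^1(\Omega).$$

Then $\|b\|_{H^1(\Omega)}\le c$, and $h=\bar v-b$ solves $-\Delta h=v_1$. Interior regularity gives $\|h\|_{H^3(\omega)}\le cN$. Since $\|\int\zeta\phi\,dt-\bar v\|_{L^2(\omega)}\le c/N$, Lemma 4.1 applies after extension by $X$. □

The functions of Remark 4.1, regarded as independent of time, show that the exponent $1$ in (i) is again optimal.

# Appendix: on approximation by holomorphic functions

We prove Lemma 4.2. The method, which combines the two-constants theorem with Hermite interpolation at equidistributed points, is that of Walsh [14]. We need estimates in $L^2(\omega)$ and $H^1(\Omega)$ with no loss at the critical level $1/2$, so we give the details.

By Schwarz reflection and Hopf's lemma, $U|_{\Omega\setminus\overline\omega}$ extends harmonically across $\partial\omega$, with non-vanishing gradient on $\partial\omega$. Fix a small $\alpha>0$. Near $\partial\omega$, the level $1+2\alpha$ of this extension is a union $\Lambda$ of analytic Jordan curves, one in each $\omega_j$. Let $W$ equal the extension outside these curves and $1+2\alpha$ inside them. Then $W=U$ outside $\omega$, $\omega=\{W>1\}$, and

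$$\min(W-1,\alpha)\ge c\operatorname{dist}(\cdot,\partial\omega)\quad\text{in }\omega. \tag{11}$$

**Lemma A.1.** *For all large $\lambda$, there is a holomorphic function $\beta$ in $\Omega$ with $|\beta|\le1$ such that, with $c$ independent of $\lambda$,*

$$\|\beta'\|_{L^2(\Omega)}\le c\sqrt\lambda,\qquad\|\beta\|_{L^2(\omega)}\le\frac{c\,e^{-\lambda}}{\sqrt\lambda},\qquad|\beta|\ge c^{-1}e^{-\lambda U}\ \text{ on }\{\tfrac12\le U\le\tfrac34\}.$$

*Proof.* Let $b_\zeta$ be a conformal map of $\Omega$ onto the unit disk with $b_\zeta(\zeta)=0$. Then $-\log|b_\zeta(z)|$ is the Green function of $\Omega$. The measure $\nu=-\Delta W/(2\pi)$ is positive, is carried by $\Lambda$, and has a continuous density there. We have

$$W(z)=-\int_\Lambda\log|b_\zeta(z)|\,d\nu(\zeta).$$

Cut each curve of $\Lambda$ into arcs of $\lambda\nu$-mass $1$ and one remaining arc of mass less than $1$. Choose a point $\zeta_i$ in each of the $n\le\lambda\nu(\Lambda)$ arcs of mass $1$, and put $\beta=\prod_ib_{\zeta_i}$. This is a proper map of degree $n$ onto the unit disk, so $\int_\Omega|\beta'|^2=\pi n$. This gives the first estimate.

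The compact set $\Sigma=\{\frac12\le W\le1+\alpha\}$ does not meet $\Lambda$. So $\zeta\mapsto\log|b_\zeta(z)|$ is bounded and Lipschitz on $\Lambda$, uniformly for $z\in\Sigma$. In the quantity $\log|\beta|+\lambda W$, each arc of mass $1$ therefore contributes at most a constant times its length, and each of the $L$ remaining arcs at most a constant. Hence

$$\big|\log|\beta|+\lambda W\big|\le c\quad\text{on }\Sigma,$$

which gives the third estimate. By the maximum principle, it also gives $|\beta|\le c\,e^{-\lambda\min(W,1+\alpha)}$ in $\omega$. The second estimate follows by integration, using (11). □

*Proof of Lemma 4.2.* Let $\phi\in O_{1/2}$. Taking $\varepsilon=16^{-n}$ in the definition, we get harmonic functions $v_n$ in $\Omega$ with

$$\|v_n-\phi\|_{L^2(\omega)}\le c\,2^{-n},\qquad\|v_n\|_{H^1(\Omega)}\le c\,2^n.$$

The functions $h_n=\partial_z(v_{n+1}-v_n)$ are holomorphic. For $0<t<\alpha$, interior estimates give $|h_n|\le c_t2^n$ on $\{W\ge t\}$ and $|h_n|\le c_t2^{-n}$ on $\{W\ge1+t\}$. Since $\log|h_n|$ is subharmonic and $W$ is harmonic between these two levels,

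$$|h_n|\le c_t\,2^{n(1-2(W-t))}\quad\text{on }\{t<W<1+t\}.$$

As $t$ is arbitrarily small, $\nabla v_n$ converges locally uniformly in $D$. Each component of $D$ meets $\omega$, by the maximum principle, and $v_n\to\phi$ in $L^2(\omega)$. So $v_n$ converges locally uniformly in $D$ to a harmonic extension of $\phi$.

Conversely, let $f$ be bounded and holomorphic in $D$. For large $\lambda$, choose a regular value $t\in(\frac12,\frac12+\frac1\lambda)$ of $U$, and let $\mathcal C$ be the oriented boundary of $\{U>t\}$.

The length of $\mathcal C$ is bounded independently of $\lambda$. Indeed, the compact set $\{\frac12\le U\le\frac34\}$ is covered by finitely many conformal charts in which $U=\text{const}+\operatorname{Re}w^j$ for some $j\ge1$. In such a chart the level sets are algebraic curves of degree $j$, whose length in a fixed disk is bounded by Crofton's formula.

With $\beta$ given by Lemma A.1, define

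$$F(z)=\frac1{2\pi i}\int_{\mathcal C}\frac{f(\zeta)}{\zeta-z}\Big(1-\frac{\beta(z)}{\beta(\zeta)}\Big)d\zeta,\qquad R(z)=\frac1{2\pi i}\int_{\mathcal C}\frac{f(\zeta)\,d\zeta}{\beta(\zeta)(\zeta-z)}.$$

The singularity of the first integrand at $z=\zeta$ is removable, so $F$ is holomorphic in $\Omega$. By Cauchy's formula, $F=f-\beta R$ on $\{U>t\}$ and $F=-\beta R$ on $\{U<t\}$.

On $\mathcal C$ we have $|\beta|^{-1}\le c\,e^{\lambda/2}$. The distance from $\mathcal C$ to $\omega\cup\{U\le\frac13\}$ is bounded below, so $|R|+|R'|\le c\,e^{\lambda/2}$ on that set. With $a=\lambda^{-1/2}e^{-\lambda/2}$, Lemma A.1 gives

$$\|F-f\|_{L^2(\omega)}\le c\,a.$$

Next, $|F|\le c\,e^{\lambda/2}$ on $\{U\le\frac13\}$, hence in all of $\Omega$ by the maximum principle. We also have $|F'|\le c\,e^{\lambda/2}(1+|\beta'|)$ in $\Omega$. On $\{U\le\frac13\}$ this follows from $F=-\beta R$, and on the compact set $\{U\ge\frac13\}$ from Cauchy's estimates. By Lemma A.1 again,

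$$\|F\|_{H^1(\Omega)}\le c/a.$$

For $\varepsilon=a^4$, the harmonic function $v=\operatorname{Re}F$ thus satisfies

$$\|v-\operatorname{Re}f\|^2_{L^2(\omega)}+\varepsilon\|v\|^2_{H^1(\Omega)}\le c\sqrt\varepsilon.$$

Every small $\varepsilon$ is obtained as $\lambda$ varies, so $\operatorname{Re}f|_\omega\in O_{1/2}$. □

# References

[1] J. Bergh and J. Löfström, *Interpolation Spaces. An Introduction*, Springer, 1976.

[2] X. Bonnefond and P. Maréchal, Lagrange duality for the Morozov principle, arXiv:1402.2999.

[3] L. Bourgeois and J. Dardé, A duality-based method of quasi-reversibility to solve the Cauchy problem in the presence of noisy data, *Inverse Problems* 26 (2010), 095016.

[4] L. Bourgeois and J. Dardé, The Morozov's principle applied to data assimilation problems, *ESAIM: M2AN* 56 (2022), 2021–2050. Numbering follows the preprint dated June 7, 2022.

[5] F. Caubet and J. Dardé, A dual approach to Kohn–Vogelius regularization applied to data completion problem, *Inverse Problems* 36 (2020), 065008.

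[6] R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, *Proc. Amer. Math. Soc.* 17 (1966), 413–415.

[7] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.

[8] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[9] S. Ervedoza, Control issues and linear projection constraints on the control and on the controlled trajectory, arXiv:1909.01649.

[10] A. Kurzhanski and I. Vályi, *Ellipsoidal Calculus for Estimation and Control*, Birkhäuser, 1997.

[11] N. I. Mahmudov, Finite-approximate solvability of linear operator equations, arXiv:2604.22279.

[12] A. A. Melkman and C. A. Micchelli, Optimal estimation of linear operators in Hilbert spaces from inaccurate data, *SIAM J. Numer. Anal.* 16 (1979), 87–105.

[13] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

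[14] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, Amer. Math. Soc. Colloq. Publ. 20, 5th edition, 1969.

[15] E. Zuazua, Finite dimensional null controllability for the semilinear heat equation, *J. Math. Pures Appl.* 76 (1997), 237–264.
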